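\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\rms}[1]{\llbracket #1\rrbracket}
\newcommand{\eps}{\varepsilon}
\newcommand{\ee}{\mathsf{e}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Diff}{Diff}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator*{\avg}{avg}
\DeclareMathOperator*{\argmin}{argmin}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{corr}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}

\title{Incremental nonconvex proximal-splitting:\\ the price of adversarial nonvanishing errors}
\author{Claude}
\date{Autonomous unpublished manuscript}

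\begin{document}
\maketitle

\begin{abstract}
We consider minimizing an average of $T$ smooth nonconvex functions plus a possibly nonconvex regularizer, when each component gradient carries an error of norm at most $\delta$ that may depend on earlier oracle calls. With exact gradients, the dimension-free cost of finding an $\eps$-stationary point scales as $\sqrt T/\eps^2$ at high accuracy. We prove that errors change the exponent of $T$. For every fixed ratio $\eps/\delta$ above a universal constant, the optimal exponent is
\[
\tfrac12+\exp\bigl(-\Theta(\eps^2/\delta^2)\bigr).
\]
Thus no method retains the optimal rate of variance reduction while reaching a fixed multiple of the error level. The lower bound covers all randomized methods and holds in polynomial dimension, without a regularizer. The upper bound is attained by a proximal-splitting method with a constant stepsize. We obtain the corresponding result for expected risk minimization with smooth sample losses and bounded variance.
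\end{abstract}

\section{Introduction}
Our subject is the large-scale composite problem
\begin{equation}\label{eq.prob}
\text{minimize}\quad \Phi(x):=f(x)+g(x),\qquad f:=\frac1T\sum_{t=1}^T f_t,\qquad x\in\R^n.
\end{equation}
Here $T\ge2$, each $f_t$ is $L$-smooth (its gradient is $L$-Lipschitz), and $g:\R^n\to\R\cup\{\infty\}$ is proper and lower semicontinuous. No term need be convex. We are given $x^0$ with $\Phi(x^0)-\inf\Phi\le\Delta$. An \emph{oracle call} $(t,x)$ returns a vector $\widetilde\nabla f_t(x)$ with
\begin{equation}\label{eq.err}
\norm{\widetilde\nabla f_t(x)-\nabla f_t(x)}\le\delta .
\end{equation}
The error may depend on the instance, the present call and all earlier calls. It cannot depend on random draws that the method has yet to make.

Sra~\cite{sra}, building on Solodov~\cite{solodov}, asked two things of a method for~\eqref{eq.prob}: it should tolerate errors that never vanish, and it should scale by working incrementally. For convex $g$, his NIPS framework gives a limit point whose residual is at most a constant multiple of the error level. It gives no rate, and leaves nonconvex $g$ open.

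Scalability with exact gradients is now well understood. Batch splitting needs $O(TL\Delta/\eps^2)$ calls to reach residual $\eps$. Variance reduction lowered the factor $T$ to $T^{2/3}$~\cite{azh,reddi} and then to $\sqrt T$~\cite{spider,snvrg,page}, also for nonconvex $g$~\cite{xjy}. The resulting bound $O(T+\sqrt T L\Delta/\eps^2)$ is optimal even when every component is $L$-smooth~\cite{ptj}. These methods add up many gradient differences, however, and each difference brings its own error. Can their speed be combined with the error tolerance of NIPS?

Our main contribution is to show that it cannot, and to determine the tradeoff. Put $K=\eps/\delta$. Let $\mathcal N$ be the least number of calls with which a randomized method guarantees mean squared residual at most $\eps^2$ in every dimension. We prove that there are universal constants $c,C,K_0>0$ such that, for all $K\ge K_0$,
\begin{equation}\label{eq.main}
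(CK)^{-C}\,T^{\frac12+2^{-CK^2}}\frac{L\Delta}{\eps^2}-T
\ \le\ \mathcal N\ \le\
CK^4\Bigl(T+T^{\frac12+2^{-cK^2}}\frac{L\Delta}{\eps^2}\Bigr).
\end{equation}
The lower bound holds for all $K\ge1$ and with $g\equiv0$. It allows unlimited memory and any adaptive choice of components. At high accuracy, the factor $\sqrt T$ can be recovered up to logarithms precisely when $K$ is at least of order $\sqrt{\log\log T}$ (Corollary~\ref{cor.main}). The dependence of errors on earlier calls is essential: errors that are fixed functions of $(t,x)$ do not change the exponent (Proposition~\ref{prop.static}).

Among incremental methods with errors, the closest is that of Mordukhovich and P\'erez-Aros~\cite{mpa}, who treat nonconvex $g$ under summability conditions on stepsizes and errors. Tradeoffs between speed and error tolerance are known for accelerated convex methods~\cite{dgn}, under a different notion of inexactness. We know of no earlier lower bound of this kind for variance reduction.

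Our algorithm uses the nested windows of Zhou, Xu and Gu~\cite{snvrg}. Bounding the errors of $k$ nested levels separately gives $O(k\delta)$. We add a form of error feedback~\cite{seide,karimireddy} that reduces this to $O(\sqrt k\,\delta)$ in root mean square. Our lower bound borrows hidden chains, random rotations and smoothed progress indicators from~\cite{ws,cdhs,acdfsw}. Storing information about a sample in the iterate is familiar from generalization lower bounds~\cite{ssk}. The new ingredients are a way to conceal $k$ orthogonal gradient components with one error budget, and the use of errors to tell a fixed objective which components have been called.

Throughout, $c$ and $C$ denote positive universal constants whose values may change.

\section{The AIPS Framework}\label{sec.alg}
We call our method \emph{Audited Incremental Proximal Splitting} (AIPS). It accesses $g$ through the following map.

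\begin{defn}[Proximity operator]
For $\eta>0$, let $P^g_\eta(y):=\argmin_x\{g(x)+\frac1{2\eta}\norm{x-y}^2\}$.
\end{defn}

Since $g\ge\inf\Phi-f$, this set is nonempty for $\eta<1/L$. We fix a measurable selection and iterate
\begin{equation}\label{eq.iter}
x^{s+1}\in P^g_\eta(x^s-\eta v^s),\qquad \eta=\tfrac1{4L},\qquad s=0,\dots,N-1.
\end{equation}
It remains to construct the estimates $v^s$ of $\nabla f(x^s)$. Our basic operation is
\[
\Diff_B(x,z):=\frac1B\sum_{i=1}^B\bigl(\widetilde\nabla f_{t_i}(x)-\widetilde\nabla f_{t_i}(z)\bigr),
\]
where the $t_i$ are independent uniform indices, drawn after $x$ and $z$ are known.

Fix a depth $k\ge1$. Let $Q=4^b$ be the least power of $4$ with $Q^{2-2^{-k}}\ge T$, and put $m_j=4^{b-\lceil b/2^j\rceil}$ for $0\le j\le k$. Then
\begin{equation}\label{eq.windows}
m_0=1,\qquad m_j^2/m_{j-1}\le Q,\qquad T/m_k\le4Q,\qquad Qm_k\le16T,\qquad Q\le4T^{\frac12+2^{-k}}.
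\end{equation}
Delete repeated values of $m_j$ and renumber. At most $k$ positive levels remain, and each ratio $m_j/m_{j-1}$ is an integer at least $4$. Round $N$ up to a multiple of the largest $m_j$. A \emph{window} of level $j$ is one of the consecutive blocks of $m_j$ iterations. We write $z_J$ for the first iterate of the window $J$.

For $s\in J$ we build an estimate $a_J^s$ of $\nabla f(x^s)-\nabla f(z_J)$. At level $0$, take $a_J^s=0$. Let $J$ have level $j\ge1$ and subwindows $I_1,\dots,I_p$ of level $j-1$. With $B_j=484km_j^2$ and $\theta_0=0$, define
\begin{equation}\label{eq.est}
\begin{aligned}
h_i&=\Diff_{B_j}(z_{I_i},z_J),&
q_i&=\avg_{s\in I_i}\Diff_{B_j/m_{j-1}}(x^s,z_J),\\
a_J^s&=h_i+a_{I_i}^s+\theta_{i-1}\quad(s\in I_i),\qquad&
\theta_i&=q_i-h_i-\avg_{s\in I_i}a_{I_i}^s .
\end{aligned}
\end{equation}
The \emph{audit} $q_i$ measures the average gradient difference over $I_i$ without using the lower levels. The discrepancy $\theta_i$ is repaid during the next subwindow. Running sums suffice, so the method stores $O(k)$ vectors.

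\begin{algorithm}[h]
\caption{Audited Incremental Proximal Splitting (AIPS)}
\begin{algorithmic}
\For{$s=0,\dots,N-1$}
\State Let $J$ be the top-level window containing $s$
\State If $s$ begins $J$, compute $\bar v_J=\frac1T\sum_t\widetilde\nabla f_t(z_J)$
\State Update~\eqref{eq.est} in all windows containing $s$, from the lowest level up
\State Set $v^s=\bar v_J+a_J^s$ and take the step~\eqref{eq.iter}
\EndFor
\State \Return $\hat x$, chosen uniformly from $x^1,\dots,x^N$
\end{algorithmic}
\end{algorithm}

\subsection{Convergence analysis}
We measure stationarity by the residual
\[
\rho(x):=\dist\bigl(0,\nabla f(x)+\partial g(x)\bigr),
\]
where $\partial$ is the Fr\'echet subdifferential. For convex $g$, it dominates the norm of the proximal residual used in~\cite{sra}. Write $d^s=x^{s+1}-x^s$, $e^s=v^s-\nabla f(x^s)$, and
\[
D:=\frac{L^2}N\sum_s\E\norm{d^s}^2,\qquad \mathcal E:=\frac1N\sum_s\E\norm{e^s}^2 .
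\]
The first lemma is the usual descent estimate.

\begin{lemma}[Descent]\label{lem.descent}
If $D<\infty$ and $\mathcal E\le D+a$, then $\E\rho(\hat x)^2\le104L\Delta/N+54a$.
\end{lemma}
\begin{proof}
The proximal step gives $g(x^{s+1})+\ip{v^s}{d^s}+2L\norm{d^s}^2\le g(x^s)$. By smoothness and Young's inequality,
\begin{equation}\label{eq.descent}
\Phi(x^{s+1})\le\Phi(x^s)-L\norm{d^s}^2+\tfrac1{2L}\norm{e^s}^2 .
\end{equation}
Summation yields $D\le L\Delta/N+\mathcal E/2$. Hence $D\le2L\Delta/N+a$ and $\mathcal E\le2L\Delta/N+2a$. Also $-v^s-4Ld^s\in\partial g(x^{s+1})$, so $\rho(x^{s+1})\le5L\norm{d^s}+\norm{e^s}$. Therefore $\E\rho(\hat x)^2\le50D+2\mathcal E$.
\end{proof}

For every estimator in this paper, $\norm{e^s}$ is bounded by a square-integrable variable plus a multiple of $\sum_{i<s}\norm{d^i}$. Induction using~\eqref{eq.descent} then gives $D<\infty$.

Let $\alpha_i$ and $\beta_i$ be the errors of $h_i$ and $q_i$:
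\[
\alpha_i=h_i-\nabla f(z_{I_i})+\nabla f(z_J),\qquad
\beta_i=q_i-\avg_{s\in I_i}\nabla f(x^s)+\nabla f(z_J).
\]
For random vectors $X$ indexed by all windows of one level, let $\rms{X}^2$ be the average of $\E\norm{X}^2$ over those windows. This defines a norm $\rms{\cdot}$.

\begin{lemma}[Error of one measurement]\label{lem.one}
At each level, $\rms\alpha,\rms\beta\le\nu$, where $\nu^2:=8\delta^2+D/(242k)$.
\end{lemma}
\begin{proof}
Oracle errors contribute a vector of norm at most $2\delta$ to $\alpha_i$ or $\beta_i$. What remains is an average of $B_j$ martingale differences, formed from exact gradients. Each has second moment at most $L^2\E\norm{x^s-z_J}^2$ for some $s\in J$. By Cauchy--Schwarz, $\norm{x^s-z_J}^2\le m_j^2\avg_{u\in J}\norm{d^u}^2$. Thus
\[
\E\norm{\alpha_i}^2,\ \E\norm{\beta_i}^2\le8\delta^2+\frac{2L^2m_j^2}{B_j}\avg_{u\in J}\E\norm{d^u}^2 .
\]
Now average over windows.
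\end{proof}

The audits make the errors of different levels add in squares.

\begin{lemma}[Accumulated error]\label{lem.acc}
AIPS satisfies $\mathcal E\le D+Ck\delta^2$.
\end{lemma}
\begin{proof}
Let $e_J^s=a_J^s-\nabla f(x^s)+\nabla f(z_J)$ and $\mu_J=\avg_{s\in J}e_J^s$. Let $M_j=\rms\mu$ at level $j$, and let $E_j$ be the average of $\E\norm{e_J^s}^2$ over all $s$ at that level. Then $M_0=E_0=0$. From~\eqref{eq.est},
\[
\theta_i=\beta_i-\alpha_i-\mu_{I_i},\qquad
e_J^s=(e_{I_i}^s-\mu_{I_i})+\pi_i\quad(s\in I_i),
\]
where $\pi_i:=\mu_{I_i}+\alpha_i+\theta_{i-1}=\beta_i-\theta_i+\theta_{i-1}$. Averaging over $i$ telescopes:
\[
\mu_J=\avg_i\beta_i-\theta_p/p .
\]
The last subwindows make up a fraction $1/p$ of all subwindows, and $p\ge4$. Consequently
\[
M_j\le\nu+\rms\theta/\sqrt p\le\nu+\tfrac12(2\nu+M_{j-1}).
\]
By induction $M_j\le4\nu$, whence $\rms\theta\le6\nu$ and $\rms\pi\le11\nu$.

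On $I_i$, the vector $\pi_i$ is constant and $e_{I_i}^s-\mu_{I_i}$ has average zero. Their cross term vanishes, so $E_j\le E_{j-1}+121\nu^2$. Since $\norm{\bar v_J-\nabla f(z_J)}\le\delta$, we conclude that $\mathcal E\le2\delta^2+242k\nu^2\le D+Ck\delta^2$.
\end{proof}

\begin{theorem}[Convergence]\label{thm.upper}
For problem~\eqref{eq.prob}, any oracle satisfying~\eqref{eq.err}, and all integers $k,N\ge1$, AIPS makes at most $Ck^2(T+T^{1/2+2^{-k}}N)$ calls and satisfies
\[
\E\rho(\hat x)^2\le C\bigl(L\Delta/N+k\delta^2\bigr).
\]
\end{theorem}
\begin{proof}
The residual bound follows from Lemmas~\ref{lem.descent} and~\ref{lem.acc}. Level $j$ costs $4B_j/m_{j-1}\le CkQ$ calls per iteration on average, and full gradients cost at most $4Q$. By~\eqref{eq.windows}, rounding $N$ adds at most $Ck^2T$ calls.
\end{proof}

If the errors do not depend on the past, the recursive estimator of~\cite{sarah,spider} already suffices.

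\begin{prop}[Static errors]\label{prop.static}
Suppose each $\widetilde\nabla f_t$ is a fixed measurable function of $x$ satisfying~\eqref{eq.err}. Then $O(T+\sqrt TN)$ calls suffice for $\E\rho(\hat x)^2\le C(L\Delta/N+\delta^2)$.
\end{prop}
\begin{proof}
Let $m=\lceil\sqrt T\rceil$ and $\bar v(x)=\avg_t\widetilde\nabla f_t(x)$. Take $v^s=\bar v(x^s)$ when $m$ divides $s$, and $v^s=v^{s-1}+\Diff_{4m}(x^s,x^{s-1})$ otherwise. Between restarts, $v^s-\bar v(x^s)$ is a martingale. Its increments have second moments at most $\E(L\norm{d^{s-1}}+2\delta)^2/(4m)$. Hence $\mathcal E\le D+6\delta^2$, and Lemma~\ref{lem.descent} applies.
\end{proof}

\section{Limits to scaling up: a lower bound}\label{sec.lower}
We now show that the growth $\sqrt k\,\delta$ in Theorem~\ref{thm.upper} cannot be avoided at this cost. We take $g\equiv0$ and $x^0=0$.

The construction has $k$ scales. At each scale the objective has unit slope in a hidden direction, called a \emph{key}. This slope switches on over a short distance. The oracle pretends that it switched on earlier, over a longer distance, together with a large term of mean zero that masks it. The discrepancies at different scales telescope, so an error of size $O(1)$ conceals a gradient of size $\sqrt k$.

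There is one obstacle. The oracle cannot revise its account of a component that has already been called, so such components must be exempt from carrying new keys. Yet the objective is fixed before the method draws its samples. We therefore let the objective read the exempt set from the direction of a block of variables. The oracle selects that direction by a small error.

\paragraph{Scales.}
Fix integers $k,N\ge1$. Symbols from Section~\ref{sec.alg} are reused with new meanings. Put $\lambda=\lfloor\log_2T\rfloor-1$, $a=\lfloor\lambda/2^{k+2}\rfloor$, and
\[
Q=2^{\lfloor(\lambda+a)/2\rfloor},\qquad d_h=Q\,2^{-a2^{k-h}},\qquad B_h=Qd_h\qquad(0\le h\le k).
\]
Since $\log_2Q\ge2^{k+1}a$, these are integer powers of two, and
\begin{equation}\label{eq.scales}
B_{h-1}=d_h^2,\qquad d_h\le Q\le d_0^2,\qquad d_k^2\le B_k\le T/2,\qquad Q\ge\tfrac18T^{\frac12+2^{-k-3}}.
\end{equation}
Let $S=\sqrt k$, $\gamma=1/(2S(k+1))$, $r=(C_0k+8)S$ and $\ell_h=rd_h$. The universal constant $C_0$ is specified in Lemma~\ref{lem.size}. We write $X\lesssim Y$ for $X\le(Ck)^CY$.

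Divide the call times $1,\dots,H:=NB_k$ into consecutive intervals of length $B_h$. These are the \emph{nodes} of height $h$. Add the whole interval as a root of height $k+1$. Inclusion defines a tree, whose leaves have height $0$. The children of an internal node $v$ are $v_1,\dots,v_{n_v}$, in time order.

\paragraph{Variables.}
An internal node $v$ of height $h$ has \emph{registers} $x_{v,0},\dots,x_{v,n_v}\in\R\times\R^T$. Their \emph{length} is $\ell=\ell_{h-1}$. Write $\ee=(1,0)\in\R\times\R^T$.

Unless $v$ is the root, it also has a block $y_v\in\R^T\times\R^{n_v}$. The keys $u_1,\dots,u_{n_v}$ are the standard basis of the second factor. In the first factor, let $w_t$ be the $t$-th basis vector minus $\mathbf 1/T$. Thus
\begin{equation}\label{eq.w}
\sum_tw_t=0,\qquad \Bigl\|\sum_t\zeta_tw_t\Bigr\|^2\ge\tfrac12\norm\zeta^2\quad\text{if $\zeta$ has at most $T/2$ nonzero entries.}
\end{equation}
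For the root, every term involving $y_v$ is omitted. Let $\mathcal Z$ be the Euclidean space of all these variables.

Fix $C^\infty$ functions $\chi,\Gamma:\R\to[0,1]$ as follows. The cutoff $\chi$ equals $1$ on $[-1,1]$ and $0$ outside $(-2,2)$. The step $\Gamma$ is nondecreasing, equals $0$ up to $1/4$, and equals $1$ from $1/2$ on. Put $\psi(z)=\int_{-\infty}^z\chi(u/2)\,du$. Then $0\le\psi\le8$, $0\le\psi'\le1$, and $\psi'=1$ on $[-2,2]$.

\paragraph{Reading a set from a register.}
By a volume argument, the unit ball of $\R^T$ contains $2^T$ points at mutual distance at least $1/2$. Assign a distinct such point $q_A$ to each $A\subset\{1,\dots,T\}$ with $|A|\le T/2$. Put
\[
z_A=(1,\gamma q_A),\qquad m_{t,A}=\frac{T}{T-|A|}\mathbf 1\{t\notin A\}\in[0,2].
\]
For a register of length $\ell$, define
\[
m_t(x)=1+\sum_A\chi\Bigl(\frac{100\dist(x,\R z_A)}{\gamma\ell}\Bigr)(m_{t,A}-1).
\]
We have $\avg_tm_t\equiv1$.

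On $\{\norm x\ge\ell/2\}$ the summands have disjoint supports. Indeed, suppose $x$ is within $\gamma\ell/50$ of both $\alpha z_A$ and $\alpha'z_{A'}$, with $A\ne A'$. Then $|\alpha|\ge\ell/4$ and $|\alpha-\alpha'|\le\gamma\ell/25$, which gives the contradiction
$\gamma\ell/8\le\norm{\alpha(z_A-z_{A'})}<\gamma\ell/10$.
In that region, therefore, $m_t=m_{t,A}$ near the line $\R z_A$. Its first and second derivatives there are bounded by $C/(\gamma\ell)$ and $C/(\gamma\ell)^2$.

Each register also has a potential that pushes it along these lines:
\[
W(x)=\omega(\norm x)\Bigl[\Gamma\Bigl(\frac{\ip\ee x}{\norm x}\Bigr)-\Gamma\Bigl(-\frac{\ip\ee x}{\norm x}\Bigr)\Bigr],\qquad
\omega(z)=\int_0^z(1-\chi(u))\chi(u/\ell)\,du .
\]
It is zero for $\norm x\le1$. Since $0\le\omega(z)\le\min\{z,2\ell\}$, it is $C$-Lipschitz and $C$-smooth, and $|W|\le2\ell$. Moreover,
\begin{equation}\label{eq.W}
\nabla W(x)=\omega'(\norm x)\frac{z_A}{\norm{z_A}}\quad(x\in\R z_A),\qquad \omega'\ge0,\qquad \omega'=1\text{ on }[2,\ell].
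\end{equation}

\paragraph{Gates.}
For a node $v$ with registers of length $\ell$, and $0\le i\le n_v$, let
\[
p_{v,i}=\chi\Bigl(64\sum_{j<i}\bigl(1-\norm{x_{v,j}}/\ell\bigr)_+^2\Bigr)\,\chi\bigl(4\norm{x_{v,i}}/\ell\bigr).
\]
On the support of $p_{v,i}$ we have $\norm{x_{v,j}}>3\ell/4$ for $j<i$, and $\norm{x_{v,i}}\le\ell/2$. Thus the gates of one node have disjoint supports. The gate equals $1$ if all earlier registers have norm at least $\ell$ and $\norm{x_{v,i}}\le\ell/4$.

On the support, the inner sum has gradient at most $C/\ell$ and a block diagonal Hessian bounded by $C/\ell^2$. Hence $\norm{\nabla p_{v,i}}\le C/\ell$ and $\norm{\nabla^2p_{v,i}}\le C/\ell^2$, whatever the value of $n_v$. Here and below, gradients are locally Lipschitz and Hessian bounds hold almost everywhere.

The \emph{completion gate} of $v$ is $\kappa_v=1-\chi(2\norm{x_{v,n_v}}/\ell)$. For leaves, put $\kappa_v=0$. Registers are set in motion by the \emph{seeds}
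\[
b_{v,0}=S\psi(\ip\ee{x_{v,0}}),\qquad
b_{v,i}=S\bigl[\kappa_{v_i}+\Gamma(\ip{u_i}{y_v})\chi(\norm{y_v}/r)\bigr]\psi(\ip\ee{x_{v,i}})\quad(i\ge1).
\]
Finally, give the root weight $\varphi=1$. Give an internal child $v_i$ of height $h$ the weight
\begin{equation}\label{eq.phi}
\varphi_{v_i}=\varphi_v\,p_{v,i}\,\chi(\norm{y_{v_i}}/\ell_h).
\end{equation}
Near any point, the weights vanish identically except along one path from the root.

\paragraph{The components.}
Summing over internal nodes, with $h$ the height of $v$, define
\begin{align}
G_t&=\sum_v\varphi_v\Bigl(32\ell_h\ip{w_t}{y_v}+\sum_{i\ge1}p_{v,i}\,m_t(x_{v,i-1})\ip{u_i}{y_v}+\sum_{i\ge0}p_{v,i}b_{v,i}\Bigr),\label{eq.G}\\
f_t&=\tfrac12\sum_v\norm{y_v}^2+\sum_{v,i}\Bigl(\tfrac12(\norm{x_{v,i}}-\ell_{h-1})_+^2-rW(x_{v,i})\Bigr)-G_t .\label{eq.f}
\end{align}
In the average $G=\avg_tG_t$, the terms with $w_t$ disappear and $m_t$ is replaced by $1$.

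\subsection{Complexity analysis}
We first record the size of the instance.

\begin{lemma}[Size and smoothness]\label{lem.size}
Each $f_t$ is $L_0$-smooth with $L_0\lesssim1$, and
\[
|G_t|\lesssim\ell_k^2,\qquad\norm{\nabla G_t}\lesssim\ell_k,\qquad f(0)-\inf f\lesssim Nd_k .
\]
For a suitable universal $C_0$, we also have
\begin{equation}\label{eq.back}
\norm{\nabla_{y_v}G}\le C_0kS\ \text{ everywhere},\qquad
\norm{\nabla_{x_{v,i}}G}\le C_0kS\ \text{ if }\norm{y_v}\le r .
\end{equation}
\end{lemma}
\begin{proof}
Near any point, at most $k+1$ nodes contribute to~\eqref{eq.G}, with at most one index $i$ each. The root's contribution and its first two derivatives are $\lesssim1$.

For a node of height $h\le k$, the weight $\varphi_v$ is a product of at most $2k$ gates, all of scale at least $\ell_h$. So $\norm{\nabla\varphi_v}\lesssim1/\ell_h$ and $\norm{\nabla^2\varphi_v}\lesssim1/\ell_h^2$. On its support, $\norm{y_v}\le2\ell_h$. There the parenthesis in~\eqref{eq.G} has size $\lesssim\ell_h^2$ and gradient $\lesssim\ell_h$. Its Hessian is $\lesssim1+\ell_h/(\gamma\ell_{h-1})^2\lesssim1$, by~\eqref{eq.scales}. The product rule gives the bounds on $G_t$ and shows that its Hessian is $\lesssim1$. The other terms of~\eqref{eq.f} act on separate blocks and are $Cr$-smooth.

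In $G$, the same parenthesis has size at most $2\ell_h+16S\le18S\ell_h$ on the support of $\varphi_v$. Hence $|G|\lesssim d_k$. There are at most $2Nd_k/d_h$ registers of length $\ell_h$, and each contributes at least $-2r\ell_h$ to $f$. This bounds $f(0)-\inf f$.

The block $y_v$ enters the weights through one cutoff of slope $C/\ell_h$. This cutoff multiplies at most $k$ terms of $G$, each of size at most $18S\ell_h$. The other occurrences of $y_v$ contribute at most $CS$ to the gradient. This proves the first part of~\eqref{eq.back}.

A register of $v$ enters through a gate of slope $C/\ell_{h-1}$. If $\norm{y_v}\le r\le\ell_{h-1}$, this gate multiplies at most $k+1$ terms of size at most $18S\ell_{h-1}$. The register's seed and the gate $\kappa_v$ contribute at most $CS$. This proves the second part. The constants in both estimates are uniform over $r\ge8$, so the choice of $C_0$ is not circular.
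\end{proof}

Next we describe what the oracle reveals. Let $t_1,t_2,\dots$ be the indices called. At time $s\le H$, a node is \emph{past}, \emph{current} or \emph{future} according as it precedes, contains or follows $s$. Let $A_{v,i}$ be the set of indices called during $v_1\cup\dots\cup v_i$, except that $A_{v,i}=\emptyset$ for the root. By~\eqref{eq.scales}, $|A_{v,i}|\le T/2$.

Define $V_s\subset\mathcal Z$ as the direct sum of the following subspaces.
\begin{itemize}
\item The register $x_{v,i}$ ranges over $\R z_{A_{v,i}}$ if $i=0$ and $v$ is not future, or if $i\ge1$ and $v_i$ is past. Otherwise it is zero.
\item The block $y_v$ is unrestricted if $v$ is past, and zero if $v$ is future. If $v$ is current, with height $h$ and current child $v_i$, it ranges over
\begin{equation}\label{eq.V}
\spn\{u_1,\dots,u_{i-1}\}+\spn\bigl\{32\ell_hw_{t_j}+m_{t_j,A_{v,i-1}}u_i:\ j\in v,\ j\le s\bigr\}.
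\end{equation}
\end{itemize}
Put $V_0=\{0\}$. The space $V_s$ depends only on $t_1,\dots,t_s$. It increases with $s$: when a child $v_i$ becomes past, the block acquires $u_i$ and all the previously called $w_{t_j}$.

\begin{lemma}[Near invariance]\label{lem.inv}
For every sequence of indices, $1\le s\le H$ and $\xi\in V_s$,
\[
\dist(\nabla f_{t_s}(\xi),V_s)\le3 .
\]
\end{lemma}
\begin{proof}
Write $t=t_s$. If $v_i$ is the current child of $v$, then $x_{v,i}=0$. So $p_{v,j}$ vanishes near $\xi$ for $j>i$, and future nodes do not contribute to $G_t$.

Differentiating a function of block norms produces multiples of the blocks of $\xi$, which lie in $V_s$. The gradients of $W$ lie in $V_s$ by~\eqref{eq.W}. If $\xi$ is in the support of $p_{v,j}$ with $j\ge1$, then $m_t(x_{v,j-1})$ is locally the constant $m_{t,A_{v,j-1}}$. It remains to treat the seeds and the linear functions of $y_v$.

\emph{Seeds.} Let $v_i$ be the current child of $v$. We claim that $b_{v,i}$ vanishes near $\xi$. First, $\kappa_{v_i}$ does, because $v_i$ is a leaf or its last register is zero. Second, if $v$ is not the root, expand $y_v$ according to~\eqref{eq.V}, with one coefficient $\zeta_{t'}$ for each distinct called index $t'$. Indices called in $v$ before $v_i$ have $m_{t',A_{v,i-1}}=0$. At most $B_{h-1}=d_h^2$ indices remain, so by~\eqref{eq.w},
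\[
|\ip{u_i}{y_v}|\le2d_h\norm\zeta\le\frac{2\sqrt2\,d_h}{32\ell_h}\norm{y_v}=\frac{\sqrt2}{16r}\norm{y_v}.
\]
This is less than $1/4$ when $\norm{y_v}\le2r$, which proves the claim.

Any other seed that contributes has a register ranging over a line $\R z_A$, and its key, if any, lies in $V_s$. Only the derivative of $\psi$ leaves $V_s$. It does so by at most $2S\dist(\ee,\R z_A)\le2S\gamma$. At most $k+1$ seeds contribute, for a total of at most $1$.

\emph{Linear terms.} Past nodes have unrestricted blocks. Let $v$ be a current internal node other than the root, with current child $v_i$, and put $m=m_{t,A_{v,i-1}}\le2$. Apart from multiples of earlier keys, it contributes
\[
\varphi_v\bigl(32\ell_hw_t+p_{v,i}mu_i\bigr)=\varphi_v\bigl(32\ell_hw_t+mu_i\bigr)-m\varphi_v(1-p_{v,i})u_i .
\]
The first vector on the right lies in $V_s$. By~\eqref{eq.phi}, the next current node has weight at most $\varphi_vp_{v,i}$. Thus the numbers $\varphi_v(1-p_{v,i})$ sum to at most $1$ along the current path. These terms leave $V_s$ by at most $2$ in total.
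\end{proof}

Although the error does not grow with $k$, the concealed gradient does.

\begin{lemma}[Large gradient]\label{lem.large}
For every sequence of indices, $1\le s\le H$ and $\xi\in V_s$, we have $\norm{\nabla f(\xi)}\ge\sqrt k/2$.
\end{lemma}
\begin{proof}
We may assume $\norm{\nabla f(\xi)}<S$. By~\eqref{eq.back}, every block satisfies $\norm{y_v}<r$. All cutoffs in the variables $y_v$ therefore equal $1$ near $\xi$.

Call an internal node \emph{open} if its weight is $1$ and the norm of its last register is below its length $\ell$. The root is open. Let $v$ be open, and let $i$ be the first index with $\norm{x_{v,i}}<\ell$.

If $\norm{x_{v,i}}\ge2$, then~\eqref{eq.W} and~\eqref{eq.back} give $\norm{\nabla_{x_{v,i}}f}\ge r-C_0kS>S$, a contradiction. Hence $\norm{x_{v,i}}<2\le\ell/4$. Under small changes of this register, $p_{v,i}$ remains $1$, the other $p_{v,j}$ remain $0$, and $\kappa_v$ is unchanged. Only $W$ and the seed vary. By~\eqref{eq.W},
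\[
\ip{\nabla_{x_{v,i}}f}{\ee}\le
\begin{cases}-S,&i=0,\\ -S\bigl[\kappa_{v_i}+\Gamma(\ip{u_i}{y_v})\bigr],&i\ge1.\end{cases}
\]
It follows that $i\ge1$ and $\kappa_{v_i}<1$. So $v_i$ is open unless it is a leaf. If $v$ is not the root, it also follows that $\ip{u_i}{y_v}<1/2$. Since $\psi\ge0$ and $\Gamma'\ge0$,
\[
\ip{\nabla_{y_v}f}{u_i}\le\ip{u_i}{y_v}-1<-\tfrac12 .
\]
Descending from the root gives one such partial derivative at each height $k,\dots,1$. They belong to different blocks, which proves the claim.
\end{proof}

A random embedding now confines every method to the neighborhood of these subspaces.

\begin{theorem}[Lower bound]\label{thm.lower}
Let $T\ge2$, $L,\Delta,\delta>0$ and $K=\eps/\delta\ge1$. There is a dimension $n$, polynomial in $T$, $K$ and $L\Delta/\eps^2$, and a distribution over instances of~\eqref{eq.prob} with $g\equiv0$ and oracles satisfying~\eqref{eq.err}, with the following property. Every randomized method that makes at most
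\[
(CK)^{-C}\,T^{\frac12+2^{-CK^2}}\frac{L\Delta}{\eps^2}-T
\]
calls outputs $\hat x$ with $\norm{\nabla f(\hat x)}\ge2\eps$ with probability at least $1/2$. The instances also satisfy
\begin{equation}\label{eq.var}
\norm{\nabla f_t(x)-\nabla f(x)}\le(CK)^C\sqrt T\,\eps\qquad\text{for all }t,x .
\end{equation}
\end{theorem}
\begin{proof}
Take $k=\lceil1024K^2\rceil$. We first treat error level $4$, and rescale at the end.

\emph{Embedding.} Write $f_t=\frac12\norm\cdot^2+F_t$. By~\eqref{eq.f} and Lemma~\ref{lem.size}, there is $M\ge\ell_k$, polynomial in $k,T,N$, such that $F_t$ is $M$-Lipschitz and $|F_t(0)|\le M$. Let $R$ be a sufficiently large universal multiple of $M$. Choose a uniformly random linear isometry $U:\mathcal Z\to\R^n$, and put
\[
\hat f_t(x)=\tfrac12\norm x^2+\chi_R(x)F_t(U^\top x),\qquad\chi_R(x)=\chi(\norm x/R),\qquad \hat f=\avg_t\hat f_t .
\]
By the product rule, $\hat f_t$ is $L_1$-smooth with $1\le L_1\lesssim1$. Since $\hat f(x)\ge\chi_R(x)f(U^\top x)$ and $|f(0)|\lesssim d_k$, the initial gap is at most $PNd_k$, with $1\le P\lesssim1$. We may take $L_1$ and $P$ to depend only on $k$. Also,
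\begin{equation}\label{eq.dev}
\norm{\nabla\hat f_t-\nabla\hat f}\lesssim\ell_k+\ell_k^2/R\lesssim\sqrt T .
\end{equation}
If $\norm x\ge R$, then $\norm{\nabla\hat f(x)}\ge R-CM\ge\sqrt k$. If $\norm x<R$, then $U^\top\nabla\hat f(x)=\nabla f(U^\top x)$.

\emph{The oracle.} Let $\Pi_s$ project orthogonally onto $V_s$. At the $s$-th call $(t,x)$, put $\xi=\Pi_sU^\top x$ and define the \emph{ideal answer}
\begin{equation}\label{eq.ideal}
x+\chi_R(x)\,U\Pi_s\nabla F_t(\xi)+F_t(\xi)\nabla\chi_R(x).
\end{equation}
It depends on $U$ only through $U|_{V_s}$. The actual oracle returns this vector if it is within $4$ of $\nabla\hat f_t(x)$, and returns the exact gradient otherwise. Thus the error bound always holds.

Let $\tau=1/(4(L_0+2))$. The ideal answer is exact if $\norm x\ge2R$. If $\dist(U^\top x,V_s)\le\tau$, Lemma~\ref{lem.inv} bounds its error by $3+(L_0+1)\tau+CM\tau/R\le4$.

\emph{Hiding.} Fix the method's random seed, pad its run to $H$ calls, and give it ideal answers throughout. Treat its output as query $H+1$. For each fixed list $t_1,\dots,t_{s-1}$, the event that the method calls these indices is determined by $U|_{V_{s-1}}$, because the subspaces increase. On that event, its $s$-th query $x$ is determined by the same restriction.

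Conditionally on this information, $U$ maps each unit vector of $V_{s-1}^\perp$ to a uniform unit vector in a space of dimension at least $n-\dim\mathcal Z$. Hence, when $\norm x\le2R$, the conditional expectation of $\dist(U^\top x,V_{s-1})^2$ is at most
\[
\frac{4R^2\dim\mathcal Z}{n-\dim\mathcal Z}.
\]
Take $n=\lceil(1+8(H+1)R^2/\tau^2)\dim\mathcal Z\rceil$. By Markov's inequality and a union bound, with probability at least $1/2$ all these distances are at most $\tau$.

On that event the actual and ideal runs coincide. If $\norm{\hat x}<R$, Lemma~\ref{lem.large} gives
\[
\norm{\nabla\hat f(\hat x)}\ge\sqrt k/2-L_0\tau\ge\sqrt k/4\ge8K .
\]
The bound $8K$ also holds if $\norm{\hat x}\ge R$. Now average over the seed.

\emph{Scaling.} With $\alpha=\delta/4$, replace $\hat f_t$ by
\[
x\longmapsto\frac{\alpha^2L_1}{L}\,\hat f_t\Bigl(\frac{Lx}{\alpha L_1}\Bigr).
\]
The components become $L$-smooth, the error level becomes $\delta$, and the gradient bound $8K$ becomes $2\eps$. Estimate~\eqref{eq.dev} becomes~\eqref{eq.var}. The initial gap is at most $\Delta$ for $N=\lfloor L\Delta/(\alpha^2L_1Pd_k)\rfloor$. By~\eqref{eq.scales} and $\alpha\le\eps$,
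\[
H=NQd_k\ge\frac{T^{1/2+2^{-k-3}}}{8L_1P}\cdot\frac{L\Delta}{\eps^2}-\frac T2 .
\]
This implies the stated bound, which is vacuous if $N=0$. Finally, $N\le16K^2L\Delta/\eps^2$, so $n$ is polynomial as claimed.
\end{proof}

\begin{corr}[The price of errors]\label{cor.main}
The bounds~\eqref{eq.main} hold for $K\ge K_0$. Suppose in addition that $L\Delta/\eps^2\ge T$ and that $T$ is sufficiently large.
\begin{enumerate}
\item If $K\ge C\sqrt{\log\log T}$, then $\mathcal N\le C(\log\log T)^2\sqrt T\,L\Delta/\eps^2$.
\item If $1\le K\le c\sqrt{\log\log T}$, then $\mathcal N\ge2^{c\sqrt{\log T}}\sqrt T\,L\Delta/\eps^2$.
\end{enumerate}
\end{corr}
\begin{proof}
Theorem~\ref{thm.lower} forces $\E\rho(\hat x)^2\ge2\eps^2$ on some instance, which gives the left side of~\eqref{eq.main}. For the right side, use Theorem~\ref{thm.upper} with $k=\lfloor cK^2\rfloor$ and $N=\lceil CL\Delta/\eps^2\rceil$. For the first item, take $k=\lceil\log_2\log_2T\rceil$ instead. For the second, a small enough $c$ ensures $2^{-CK^2}\ge(\log_2T)^{-1/2}$ in Theorem~\ref{thm.lower}.
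\end{proof}

\section{Illustrative application}
The same tradeoff governs expected risk minimization. In~\eqref{eq.prob}, let $f(x)=\E_\zeta f_\zeta(x)$. Assume that each $f_\zeta$ is $L$-smooth and that its gradient is unbiased, with $\E\norm{\nabla f_\zeta(x)-\nabla f(x)}^2\le\sigma^2$. A method may draw independent samples and call any drawn sample at any point, with errors as in~\eqref{eq.err}. With exact gradients, variance reduction achieves $O(\eps^{-3})$ calls~\cite{spider}, and this is optimal under mean-squared smoothness~\cite{acdfsw}.

\begin{corr}[Expected risk]
Let $K=\eps/\delta\ge K_0$ and $\sigma/\eps\ge(CK)^C$. The dimension-free number $\mathcal N'$ of calls needed for $\E\rho(\hat x)^2\le\eps^2$ satisfies
\[
(CK)^{-C}\Bigl(\frac\sigma\eps\Bigr)^{1+2^{-CK^2}}\frac{L\Delta}{\eps^2}-\frac{\sigma^2}{\eps^2}
\ \le\ \mathcal N'\ \le\
CK^4\Bigl(\frac{\sigma^2}{\eps^2}+\Bigl(\frac\sigma\eps\Bigr)^{1+2^{-cK^2}}\frac{L\Delta}{\eps^2}\Bigr).
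\]
\end{corr}
\begin{proof}
For the upper bound, run AIPS with $T=\lceil C\sigma^2/\eps^2\rceil$. Use fresh samples in every difference, and $T$ fresh samples for each $\bar v_J$. The only change to the analysis is that $\E\norm{\bar v_J-\nabla f(z_J)}^2\le2\delta^2+2\sigma^2/T$. This adds $C\sigma^2/T$ to the bound in Theorem~\ref{thm.upper}.

For the lower bound, take the largest $T$ for which the right side of~\eqref{eq.var} is at most $\sigma$. Our assumption ensures $T\ge2$. Let $\zeta$ be a uniform index. A finite-sum method can simulate the sampling, so Theorem~\ref{thm.lower} applies.
\end{proof}

In particular, fix $L,\Delta,\sigma$ and $K\ge K_0$, and let $\eps\to0$ with $\delta=\eps/K$. The optimal exponent of $1/\eps$ is then $3+\exp(-\Theta(K^2))$.

\section{Discussion}
For batch splitting, errors equal to a small fixed fraction of the target residual affect only constants. We have shown that for optimal incremental methods such errors, if they may depend on earlier calls, change the exponent. The excess exponent decays exponentially in $(\eps/\delta)^2$, so the loss is small once the gradients are moderately accurate. Allowing a nonconvex regularizer does not alter this law.

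Our two bounds have different constants in front of $K^2$, and we have not optimized either. The lower bound concerns gradient oracles and does not cover methods that also receive exact function values. We also do not know whether accelerated variance reduction for convex finite sums obeys a similar law.

\end{document}
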